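\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Qal}{Q_{\mathrm{al}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Prob}{Pr}
\DeclareMathOperator{\Exp}{E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{The Exponential Price of Detecting Separation with Finite Memory under Unrestricted Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how quickly mobile agents can notice that they have lost contact with a base station when their memory and their update rule do not depend on the size of the network. The agents are anonymous, may toss coins, and communicate in synchronous rounds. The links change arbitrarily, but independently of the coin tosses. Suppose that in every network that is connected in each round, the agents are in alarm at most a fraction $\eps$ of the time on average. We prove that for every $\rho\in(\eps,1)$, a connected group of $m$ agents that is cut off needs, for the worst cut, an expected $e^{\Omega(m)}$ rounds before its alarm frequency settles above $\rho$. This holds for every finite-state algorithm, even if the agents are properly initialized and can count their neighbors, and the base station has unlimited memory. We also give an algorithm with one bit of memory whose false alarm rate is at most any prescribed $\eps>0$ in all such networks, and whose expected delay is $e^{O(m)}$. The optimal worst-case delay with finite memory is therefore $e^{\Theta(m)}$. The lower bound uses graphs of unbounded degree.
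\end{abstract}

\begin{keyword}
mobile ad-hoc network \sep robotic network \sep cut detection \sep finite memory \sep lower bound
\end{keyword}

\end{frontmatter}

\section{Introduction}

Teams of robots and sensors usually report to a base station over several wireless hops. Motion or failure can leave some of the agents with no path to it. Agents on the far side of such a \emph{cut} should find out, so that they can stop sending data or move to repair the network. When the links change from one moment to the next, there are no routes along which to probe the base station, and each agent must decide from what its current neighbors tell it.

Liao, Chenji, Barooah, Stoleru and Kalm\'ar-Nagy~\cite{Liao}, building on~\cite{Barooah}, proposed the Distributed Source Separation Detection (DSSD) algorithm for this task. Each node holds one number, repeatedly replaces it by a damped average of its neighbors' numbers, and raises an alarm when the number falls below a threshold. The base station, called the \emph{source}, supplies a constant input. The update uses neither routes nor identifiers, and the authors emphasize its scalability. Yet on a path the steady-state values decay geometrically with the distance from the source, so any fixed setting of the parameters produces permanent false alarms in a large enough network. A counter that records the age of the latest news from the source has a similar defect, since its range must grow with the network. This raises the question of whether \emph{any} fixed device can detect separation in mobile networks of all sizes, and how quickly.

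Earlier results give some reason for optimism. For static networks, Kleinberg~\cite{Kleinberg} and Shrivastava \textit{et al.}~\cite{SST} detect certain large cuts with a number of monitoring nodes that does not depend on the network size. Itkis and Levin~\cite{IL} and Blin \textit{et al.}~\cite{BPT} repair spanning structures in static networks with constant memory per node, in the first case together with pointers to neighbors. For agents that meet in uniformly random pairs, Alistarh \textit{et al.}~\cite{ADKSU} detect the presence of a source with $O(\log n)$ states. The closest result to our question is that of Dudek and Kosowski~\cite{DK}, who solve the same problem with a \emph{constant} number of states, an arbitrarily small fraction of false alarms, and polylogarithmic delay.

Less is known when the links change arbitrarily and the graph is only required to be connected in each round, as in the model of Kuhn \textit{et al.}~\cite{KLO}. Parzych and Daymude~\cite{PD24} showed that anonymous \emph{deterministic} nodes that start idle need unbounded memory to broadcast a message and then fall silent. They later used time-to-live counters to track changing signals~\cite{PD26}. Turau~\cite{Turau} gave a randomized broadcast algorithm with $O(\log\log n)$ bits per node when the nodes need not start idle. We know of no earlier result that rules out fast \emph{randomized} finite-state detection of separation in this model, when the motion is blind to the states of the nodes.

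In this paper we determine the answer for anonymous nodes in synchronous rounds. Fix a false alarm rate $\eps\in(0,1)$ that must be met in all networks that are connected in each round. Among finite-state algorithms that do not depend on the network size, the best worst-case expected delay for a separated connected group of $m$ nodes is $e^{\Theta(m)}$. The upper bound is attained by a rule with a single bit of memory. The lower bound is the main result. It covers every randomized finite-state rule, including the synchronous DSSD update with any fixed word length and any rounding scheme. It shows that the polylogarithmic delay of~\cite{DK} has no counterpart under unrestricted mobility.

The difficulty in the lower bound is that the motion must be chosen without seeing the states. We let almost all nodes listen to a few speakers, who are replaced in every round. A star with a changing center was used by Avin \textit{et al.}~\cite{AKL} to slow down random walks. Here it makes the distribution of states follow a product of random stochastic matrices on which the source has a vanishing effect. We show that a stationary regime of this product can be turned into a stable regime of a finite group with no source. The group leaves that regime only through a large deviation.

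Section~\ref{sec:algorithm} gives the model and the one-bit algorithm. Section~\ref{sec:theory} states and proves the two bounds, and Section~\ref{sec:conclusions} lists what remains open.

\section{The Model and the Unanimity Algorithm}\label{sec:algorithm}

The node set $\V$ consists of the source and $n$ \emph{ordinary} nodes. In round $t=0,1,\dots$ the links form an undirected graph $\G(t)$ on $\V$. The graph sequence is fixed in advance. Random sequences that are independent of the nodes' coins are covered by averaging. We write $\Nb_t[v]$ for the set consisting of $v$ and its neighbors in $\G(t)$, and $\Nb_t[S]=\bigcup_{v\in S}\Nb_t[v]$.

A \emph{finite-memory detector} has a finite state set $Q$, a set $\Qal\subseteq Q$ of \emph{alarm} states, and a stochastic matrix $P_X$ on $Q$ for each finite multiset $X$ of states. None of these depends on the network. Consider an ordinary node that is in state $s$ at time $t$ and is not adjacent to the source. If the states of its neighbors form the multiset $X$, then at time $t+1$ it is in state $s'$ with probability $P_X(s,s')$, using fresh independent coins. Thus a node may count its neighbors and do any computation within a round, but it keeps only an element of $Q$ between rounds. The detector may prescribe the initial states, the behavior of the source, and the updates of the source's current neighbors in any way that keeps ordinary nodes in $Q$. These may depend on $n$ and on the whole past.

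For a set $U$ of ordinary nodes, let $f_U(t,T)$ be the fraction of the pairs $(v,t')$ with $v\in U$ and $t\le t'<t+T$ for which $v$ is in alarm at time $t'$. A detector has \emph{false alarm rate at most $\eps$} if, for every $n$ and every sequence of connected graphs,
\begin{equation}\label{eq:far}
\limsup_{T\to\infty}\Exp f_U(0,T)\le\eps,\qquad U=\text{the set of all ordinary nodes}.
\end{equation}
This allows an arbitrarily long start-up period.

An \emph{$m$-cut} consists of a graph sequence, a time $t_c$ and a set $U$ of $m$ ordinary nodes, such that $\G(t)$ is connected for $t<t_c$ and $U$ is a connected component of $\G(t)$ for all $t\ge t_c$. For $\rho\in(0,1)$, the \emph{detection time} is the least $T$ such that $f_U(t_c,T')\ge\rho$ for all $T'\ge T$, or $\infty$ if there is none. The \emph{delay} $D_\rho(m)$ is the supremum of the expected detection time over all $m$-cuts, in networks of all sizes.

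The \emph{unanimity algorithm} has a parameter $\eps\in(0,1/4]$. Each ordinary node $v$ stores a bit $x_v(t)$, and the bit of the source is always $1$. A round has two phases.

PHASE I (\textbf{Bit update}): Node $v$ tosses a coin $\omega_v(t)\in\{0,1\}$ with $\Prob(\omega_v(t)=1)=\eps^2$ and sets
\begin{equation}\label{eq:rule}
x_v(t+1)=\begin{cases}
0 & \text{if } x_u(t)=0 \text{ for all } u\in\Nb_t[v],\\
1-\omega_v(t) & \text{if } x_u(t)=1 \text{ for all } u\in\Nb_t[v],\\
1 & \text{otherwise.}
\end{cases}
\end{equation}

PHASE II (\textbf{Alarm}): A node is in alarm exactly when its bit is $0$.

\section{Algorithm Explanation and Theoretical Results}\label{sec:theory}

Under~\eqref{eq:rule}, a node can hold $0$ only if its neighborhood was unanimous one round earlier. So a new zero never appears next to an old one, and a patch of zeros cannot be built up gradually. Either it was created all at once by unlikely coins, or it is the remainder of a strictly larger patch. The one exception is a patch that fills a whole component without the source, and such a patch lasts forever.

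\begin{theorem}\label{thm:upper}
Run the unanimity algorithm with parameter $\eps\in(0,1/4]$ from any initial bits.
\begin{enumerate}
\item[(a)] If every $\G(t)$ is connected, then each ordinary node is in alarm with probability at most $\eps$ at each time $t\ge 2n$.
\item[(b)] After any $m$-cut, the expected number of rounds until all nodes of $U$ are permanently in alarm is at most $(2m+1)\bigl(\eps^2(1-\eps)\bigr)^{-m}$. Hence $D_\rho(m)\le e^{O(m)}$ for fixed $\eps$ and $\rho<1$.
\end{enumerate}
\end{theorem}

The algorithm waits for all $m$ coins to agree, which looks wasteful. Our main theorem says that no finite amount of additional memory avoids an exponential wait.

\begin{theorem}\label{thm:lower}
Let $0\le\eps<\rho<1$, and consider any finite-memory detector with false alarm rate at most $\eps$. There is a constant $c>0$, depending on the detector, $\eps$ and $\rho$, such that for every sufficiently large $m$ there is an $m$-cut with
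\[
\Prob\bigl(f_U(t_c,T)<\rho \text{ for all } T \text{ with } 1/c\le T\le e^{cm}\bigr)\ge c .
\]
In particular, $D_\rho(m)\ge c\,e^{cm}$.
\end{theorem}

Together the theorems show that the optimal delay is $e^{\Theta(m)}$ whenever $0<\eps<\rho<1$. Since $\rho$ may be arbitrarily close to $\eps$, the separated group in Theorem~\ref{thm:lower} raises hardly more alarms than a connected network is allowed to.

\begin{remark}
Both the memory bound and the independence of size matter. If a bound $N\ge n$ is built in, an age counter with $N+2$ values has false alarm rate $0$ and raises a permanent alarm within $N+1$ rounds of a cut. With identifiers and unbounded memory, no such bound is needed. In a network that is connected in each round, the nodes from which $v$ has heard, directly or indirectly, in the last $j$ rounds either include the source or number at least $j+1$, counting $v$~\cite{KLO}. Raising an alarm when this fails for some $j$ gives no false alarms, and gives a permanent alarm within $m$ rounds of an $m$-cut.
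\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:lower} uses~\eqref{eq:far} for only one random graph sequence for each $n$. That sequence is a function of a finite Markov chain, close to the switching model of~\cite{Liao}, and all its graphs have diameter at most $3$. Their degrees are unbounded. The network from which the group is cut may be much larger than $m$. If the detector must also work from arbitrary initial states, the proof lets the group consist of all ordinary nodes, and the delay is then exponential in $n$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}

We trace zeros backward in time to the coins that caused them, in the spirit of Toom's stability argument~\cite{Toom}. Let $Y$ be a set that is a connected component of $\G(t)$ for all $t\ge0$. We take $Y=\V$ for part (a). For part (b) we take $Y=U$ and count time from the cut. Give the source unused coins, so that every node has them.

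For $S\subsetneq Y$ we define an event $\mathcal{C}_t(S)$ that is increasing in the coins of the rounds before $t$. It is the sure event if $t=0$ or $S=\emptyset$. Otherwise, split $S$ into \emph{clusters} $S_1,\dots,S_j$, the connected components of the relation ``at distance at most $2$ in $\G(t-1)$'' on $S$. The event $\mathcal{C}_t(S)$ occurs if some union $S'$ of clusters, possibly empty, satisfies
\[
\Nb_{t-1}[S']\ne Y,\qquad \mathcal{C}_{t-1}(\Nb_{t-1}[S'])\text{ occurs},\qquad \omega_v(t-1)=1\text{ for all }v\in S\setminus S' .
\]

Suppose that at time $t$ all bits in $S$ are $0$ but not all bits in $Y$ are $0$. We claim that $\mathcal{C}_t(S)$ occurs. For $t\ge1$ and $v\in S$, the set $\Nb_{t-1}[v]$ was unanimous at time $t-1$. Nodes at distance at most $2$ have intersecting neighborhoods, so the unanimous value is constant on each cluster. Let $S'$ be the union of the clusters where it is $0$. The coins on $S\setminus S'$ equal $1$. The bits in $\Nb_{t-1}[S']$ were all $0$ at time $t-1$, and those in $Y$ were not, since an all-zero component stays so. The claim follows by induction on $t$.

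Let $r_t=\max_{S\subsetneq Y}\eps^{-|S|}\Prob(\mathcal{C}_t(S))$. The sets $\Nb_{t-1}[S_i]$ are pairwise disjoint, and $|\Nb_{t-1}[S_i]|\ge|S_i|+1$ because $Y$ is connected. For $S\neq\emptyset$, a union bound over $S'$ gives
\[
\Prob(\mathcal{C}_t(S))\le r_{t-1}\prod_{i=1}^{j}\bigl(\eps^{2|S_i|}+\eps^{|S_i|+1}\bigr)\le 2\eps\, r_{t-1}\,\eps^{|S|}.
\]
Since $2\eps\le\sqrt\eps$, we get $r_t\le\max\{1,\sqrt\eps\,r_{t-1}\}$. Also $r_0\le\eps^{-(|Y|-1)}$. So $r_t\le1$ for $t\ge2(|Y|-1)$. Taking $S=\{v\}$ proves (a), because the bit of the source is never $0$.

For (b), let $m\ge2$. Each event $\mathcal{C}_{2m}(\{v\})$ is increasing and has probability at most $\eps$. Decreasing events of independent coins are positively correlated~\cite{Harris}, so with probability at least $(1-\eps)^m$ none of these $m$ events occurs. In that case the bits in $U$ are all equal at time $2m$. For $m=1$ they are always equal. One round later they are all $0$ with conditional probability at least $\eps^{2m}$. This holds for any initial bits, so it applies afresh every $2m+1$ rounds, which gives the bound on the expectation. If the alarm is permanent after $T$ rounds, the detection time is at most $T/(1-\rho)+1$. \qed

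\subsection{Proof of Theorem~\ref{thm:lower}}

Fix the detector and put $q=|Q|$. Let $\Delta$ be the set of probability row vectors on $Q$, and $\Delta(R)$ the set of those supported in $R\subseteq Q$. All distances are in the $\ell_1$ norm, which stochastic matrices do not increase.

\paragraph{Possible transitions}
For nonempty $S\subseteq Q$, write $s\to_S s'$ if $P_X(s,s')>0$ for some nonempty multiset $X$ of elements of $S$. Define the monotone map
\[
\Psi(S)=\{s' : s\to_S s'\text{ for some }s\in S\}.
\]
There are finitely many triples $(S,s,s')$, so for some $b$ the multiset $X$ can always be chosen with at most $b$ elements. Put $d=bq$. For a list $\xi\in Q^d$, let $M_\xi$ be the average of $P_X$ over the $2^d-1$ nonempty sublists $X$ of $\xi$. If $\xi\in S^d$, then $M_\xi(s,s')>0$ implies $s\to_Ss'$. For each $S$, fix a list $\xi_S\in S^d$ that contains every element of $S$ at least $b$ times. For this list the converse holds as well.

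Every element of a finite semigroup has an idempotent power. So we can choose $p\ge1$ with $\Psi^{2p}=\Psi^p$. If $\Psi^p(R)=R$, define a relation on $R$ by letting $s\Rightarrow s'$ when there is a path
\[
s=s_0\to_R s_1\to_{\Psi(R)}s_2\ \cdots\ \to_{\Psi^{p-1}(R)}s_p=s' .
\]
Replacing $p$ by a multiple leaves $\Psi^p$ unchanged and replaces each of these relations by a power. We may therefore assume that they are all transitive.

\paragraph{Programs}
A \emph{program} is run from a distribution $\mu\in\Delta$ for a fixed number of rounds, its \emph{length}. The record of its random choices is its \emph{transcript}. The transcript determines stochastic matrices $H^{(0)}=I,H^{(1)},\dots$, one for each time up to the length. The last is denoted by $H$, and $\mu H$ is the \emph{outcome}. Programs are built by three rules.
\begin{enumerate}
\item[(i)] A \emph{round} draws a list $\xi$ of $d$ independent samples from $\mu$ and has $H=M_\xi$.
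\item[(ii)] A \emph{concatenation} runs a second program from the outcome of a first. Its matrices are those of the first program, followed by the last of these multiplied on the right by those of the second.
\item[(iii)] A \emph{$k$-fold split} runs $k$ independent copies of a program from $\mu$. It independently draws a uniformly random probability vector $(\lambda_1,\dots,\lambda_k)$ and has $H^{(t)}=\sum_i\lambda_iH_i^{(t)}$.
\end{enumerate}
Each sample is drawn from $\mu H'$, where $H'$ is a stochastic matrix determined by the earlier choices. Hence runs from $\mu$ and $\nu$ can be coupled so that
\begin{equation}\label{eq:couple}
\Prob(\text{the transcripts differ})\le(\text{number of samples})\,\|\mu-\nu\| .
\end{equation}
In particular, the law of the outcome is weakly continuous in $\mu$. So if the outcome lies in a given open set with positive probability from every point of a compact set, that probability is bounded away from zero on the compact set.

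The transcript $w$ of $p$ concatenated rounds is called a \emph{word}, and $M_w$ is its matrix. From a distribution with support $S$, every possible word leads to a support contained in $\Psi^p(S)$. The word
\[
w_S=(\xi_S,\xi_{\Psi(S)},\dots,\xi_{\Psi^{p-1}(S)})
\]
has positive probability and leads to support exactly $\Psi^p(S)$.

A \emph{step} is a $2$-fold split of $p$ concatenated rounds. A \emph{stage of type $(k,\tau)$} is a $k$-fold split of $\tau$ concatenated steps. It has length $p\tau$ and uses $2dpk\tau$ samples. A \emph{random stage} has type $(k,\tau)$ with probability $2^{-k-\tau}$, for $k,\tau\ge1$. Its mean length is $2p$, and its mean number of samples is $L=8dp$. Running random stages one after another gives a Markov chain $\mu_0,\mu_1,\dots$ on $\Delta$, which we call \emph{the chain}. For one random stage run from $\mu$, let
\[
a(\mu)=\Exp\sum_{0\le t<\text{length}}(\mu H^{(t)})(\Qal).
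\]
The function $a$ is continuous.

The first two propositions connect programs with networks.

\begin{proposition}\label{prop:realize}
Given a program, take one ordinary node, called a \emph{speaker}, for each sample, and any number of further ordinary nodes, called \emph{listeners}. A speaker is \emph{current} in the round in which its sample is drawn, and \emph{waiting} before that. There is a random schedule, independent of the states, that in each round assigns a nonempty set of current speakers to every listener and every waiting speaker. If these nodes have exactly the assigned neighbors, the following hold.
\begin{enumerate}
\item[(a)] The states of the speakers when current, together with the weights used by the schedule, form a transcript. It depends only on the initial states of the speakers and on independent randomness. If those states are i.i.d.\ with law $\mu$, it is distributed as in a run from $\mu$.
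\item[(b)] Given this transcript and the initial states, the listeners evolve independently, and their transition matrix over the first $t$ rounds is $H^{(t)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on the construction of the program. For a round, assign to each listener an independent, uniformly random, nonempty subset of the $d$ speakers. For a concatenation, let the speakers of the second program be listeners in the first. Given the first transcript and the initial states, they evolve independently of the true listeners. If all speakers start i.i.d.\ with law $\mu$, then given the first transcript the speakers of the second program start it i.i.d.\ with law $\mu H$. For a split, run the copies with disjoint sets of speakers, and assign each listener independently to copy $i$ with probability $\lambda_i$.
\end{proof}

We \emph{complete} such a schedule by joining all current speakers in a clique and attaching every remaining node to a current speaker. The remaining nodes are the past speakers, any idle nodes, and the source if it is present. Every graph is then connected. The proposition still applies, because listeners and waiting speakers gain no neighbors.

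\begin{proposition}\label{prop:invariant}
The chain has an invariant probability measure $\Lambda$ with $\int a\,d\Lambda\le2p\eps$. Moreover, there is a sequence of random networks that are connected in each round, each with a random time independent of the coins, with the following property. For every $m$, the states at that time of $m$ ordinary nodes chosen uniformly without replacement converge in law to $\int\mu^{\otimes m}\,d\Lambda(\mu)$.
\end{proposition}
\begin{proof}
For large $n$, run the completed schedules of successive random stages. Replace any type that needs more than $n^{1/3}$ speakers by $(1,1)$. For each stage, choose the speakers uniformly without replacement and let all other ordinary nodes be listeners. Let $\hat\mu_j$ be the empirical distribution of the ordinary states at the start of stage $j$.

Given the past, the initial states of the speakers are within $n^{-1/3}$ in total variation of independent samples from $\hat\mu_j$. The speakers form a fraction at most $n^{-2/3}$ of the nodes. By Proposition~\ref{prop:realize}(b) and Chebyshev's inequality, the expected distance between $\hat\mu_{j+1}$ and $\hat\mu_jH$ is $o(1)$. Here and below, $o(1)$ refers to $n\to\infty$ and is uniform over $j$ and the past. Let $\mathcal{P}$ be the transition operator of the chain. For each continuous $g$ we obtain
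\[
\Exp[g(\hat\mu_{j+1})\mid\text{past}]=\mathcal{P}g(\hat\mu_j)+o(1).
\]
Similarly, since the length of a random stage is integrable, the conditional expected number of alarm rounds per node in stage $j$ is $a(\hat\mu_j)+o(1)$.

The stage lengths are i.i.d.\ with mean $2p+o(1)$. By Fatou's lemma,~\eqref{eq:far} holds for this random graph sequence. The law of large numbers therefore lets us choose $J=J(n)\ge n$ such that the average $\Lambda_n$ of the laws of $\hat\mu_0,\dots,\hat\mu_{J-1}$ satisfies $\int a\,d\Lambda_n\le2p\eps+o(1)$. Telescoping gives $\int(\mathcal{P}g-g)\,d\Lambda_n=o(1)$. Since $a$ and $\mathcal{P}g$ are continuous, any subsequential weak limit $\Lambda$ is invariant and satisfies the bound. For the last assertion, use this subsequence and the starting time of a uniformly random stage $j<J$.
\end{proof}

The chain may have many invariant measures, because part of a node's state may be impossible to erase without the source. We now fix that part.

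\begin{proposition}\label{prop:fiber}
There is a set $R=\Psi^p(R)$ on which $\Rightarrow$ is an equivalence relation, with the following properties. Write $\alpha(\nu)$ for the vector of masses that $\nu\in\Delta(R)$ gives to the classes. For some positive vector $\alpha_*$, the chain has an invariant probability measure $\pi$ on
\[
F=\{\nu\in\Delta(R):\alpha(\nu)=\alpha_*\}
\]
such that $\int a\,d\pi\le2p\eps$ and $\Psi^p(\supp\nu)=R$ for $\pi$-almost every $\nu$. Every relatively open subset of $\Delta(R)$ that meets $\supp\pi$ has positive $\Lambda$-measure.
\end{proposition}
\begin{proof}
Start the chain from $\Lambda$ and put $R_j=\Psi^p(\supp\mu_j)$. Then $\supp\mu_{j+1}\subseteq R_j$, so $R_{j+1}\subseteq R_j$. A monotone stationary sequence is almost surely constant. Thus all $R_j$ equal one random set $R$, and by stationarity $\supp\mu_0\subseteq R$ as well.

A stage moves mass from $s$ to $s'$ only if $s\Rightarrow s'$. Call $s\in R$ \emph{recurrent} if $s\Rightarrow s'$ implies $s'\Rightarrow s$. The relation is transitive and every state has a successor. So every state has a recurrent successor, and successors of recurrent states are recurrent. The mass of the recurrent states is therefore nondecreasing, hence almost surely constant. With positive conditional probability, the first two stages have type $(1,1)$, both words of the first are $w_{\supp\mu_0}$, and both words of the second are $w_R$. Then $\supp\mu_1=R$, and the second stage strictly increases the recurrent mass unless all states of $R$ are recurrent. So almost surely they all are, and $\Rightarrow$ is an equivalence relation. The class masses are conserved. They are positive, because $\mu_1$ can have support $R$.

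The label $(R,\alpha(\mu_j))$ is constant along the chain, so almost every conditional law of $\Lambda$ given the label is invariant. For each $R$, the union of the $\Lambda$-null relatively open subsets of $\Delta(R)$ is $\Lambda$-null. It is therefore disjoint from the support of almost every conditional law with that $R$. Finally, the conditional mean of $a$ is at most $2p\eps$ on a set of labels of positive probability. Choose a label in this set that has all the almost sure properties, and let $\pi$ be its conditional law.
\end{proof}

Fix $R$, $F$ and $\pi$. Call $\nu\in F$ \emph{good} if $\Psi^p(\supp\nu)=R$. The good points form a relatively open subset of $F$ of full $\pi$-measure. Restricted to $R$, the matrix $M=M_{w_R}$ is block diagonal, with one positive block for each class. Hence, for some $\theta\in(0,1)$,
\begin{equation}\label{eq:contract}
\|\nu M-\nu'M\|\le\theta\|\nu-\nu'\|\qquad(\nu,\nu'\in F).
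\end{equation}
Let $u\in F$ be the fixed point of $M$. Its support is $R$.

Let $W$ be the set of words that are possible from a distribution with support $R$. It contains all words that are possible from smaller supports, and $M_w$ maps $F$ into $F$ for $w\in W$. Call the points $uM_{w_1}\cdots M_{w_j}$, with $j\ge0$ and $w_i\in W$, \emph{generators}. Let $C\subseteq F$ be their closed convex hull, $A$ its affine hull, and $\ri C$ its interior in $A$. In a sequence of stages run from a point of $F$, the matrix $H^{(t)}$ at any multiple $t$ of $p$ is a convex combination of products of matrices $M_w$ with $w\in W$. It therefore maps $C$ into $C$. Lebesgue measure will mean Lebesgue measure on $A$, or the unit mass if $A$ is a point.

Call a stage \emph{contracting} if it has type $(1,1)$ and both its words are $w_R$. Let $N_j$ be the number of contracting stages among the first $j$, and put $Z=\sum_{j\ge0}\theta^{N_j}$.

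We will twice use the following \emph{recurrence principle}. Consider one or two coupled copies of the chain, each started from $\pi$. Suppose that for every compact set $K$ of good points in $\supp\pi$, the conditional probability of a certain event, given the past, is bounded away from zero whenever the current points lie in $K$. Then the event has probability one. Indeed, the current points lie in $K$ infinitely often with probability at least $1-2\pi(F\setminus K)$, which can be made arbitrarily close to $1$. By L\'evy's zero--one law, the conditional probabilities converge to the indicator of the event.

\begin{proposition}\label{prop:geometry}
\begin{enumerate}
\item[(a)] For the chain started from $\pi$, we have $Z<\infty$ almost surely. Also $\pi(C)=1$.
\item[(b)] Let $O$ be a neighborhood of a generator in $F$. For all large $\tau$, a concatenation of $\tau$ steps leads from every good point into $O$ with positive probability.
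\item[(c)] Every $z\in\ri C$ has a neighborhood $O$ in $A$ with the following property. There is a type of stage whose outcome, from any good point of $C$, falls with positive probability in each subset of $O$ of positive Lebesgue measure. Consequently, $\pi$-null subsets of $C$ are Lebesgue-null, and $\supp\pi=C$.
\item[(d)] Let $B\subseteq C$ be a compact set of good points and let $\beta>0$. There is a type of stage whose outcome, from any point of $B$, has a law whose singular part has mass at most $\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) From a good point, the second stage is contracting with positive probability, and this probability is continuous by~\eqref{eq:couple}. By the recurrence principle, some stage is contracting almost surely. By Birkhoff's theorem, $N_j/j$ converges to the conditional probability that a given stage is contracting, given the invariant $\sigma$-field. Where this limit is zero, almost surely no stage is contracting. So the limit is positive almost surely, and $Z<\infty$. By~\eqref{eq:contract}, $\dist(\mu_j,C)\le2\theta^{N_j}\to0$. Stationarity gives $\pi(C)=1$.

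(b) Let the generator be $uM_{w_1}\cdots M_{w_j}$ and the starting point be $\nu$. A first step with both words $w_{\supp\nu}$ produces support $R$. Further steps with both words $w_R$ keep this support and approach $u$, uniformly in $\nu$. In the last $j$ steps, use the pairs of words $(w_i,w_R)$, with a weight on $w_i$ that is close to $1$ but less than $1$. The support stays equal to $R$, so all these choices have positive probability, and the outcome lies in $O$.

(c) The point $z$ is interior, in $A$, to the convex hull of finitely many generators $z_1,\dots,z_k$. If the points $z_i'\in A$ are close enough to the $z_i$, their convex hull contains a fixed open neighborhood $O$ of $z$ in $A$. Take a stage of type $(k,\tau)$ with $\tau$ large. By (b), with positive probability the $k$ copies end at such points $z_i'$. Given these points, $\sum_i\lambda_iz_i'$ has a density that is positive on $O$. The consequences follow because $\pi$ is invariant, every type has positive probability, and the relative boundary of $C$ is Lebesgue-null.

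(d) Let $e=\dim A$ and choose $e+1$ affinely independent generators. Let $O_0,\dots,O_e$ be closed neighborhoods of them in $F$, so small that any choice of one point from each is affinely independent. By (b), for some $\tau$, a run of $\tau$ steps ends in each $O_i$ with a probability that is bounded away from zero on $B$. For large $k$, the $k$ copies in a stage of type $(k,\tau)$ hit all the $O_i$ with probability at least $1-\beta$. Their endpoints then affinely span $A$, and given these endpoints the outcome has a density.
\end{proof}

For an infinite sequence of random stages run from $\nu$, put
\[
y_t(\nu)=\Exp[\nu H^{(t)}],\qquad \bar y_t=\int y_t(\nu)\,d\pi(\nu).
\]
Here $t$ counts rounds. Let $t_j$ be the total length of the first $j$ stages. The next lemma says that the mean forgets the starting point.

\begin{lemma}\label{lem:forget}
\begin{enumerate}
\item[(a)] For $\pi$-almost every $\nu$, we have $\|y_t(\nu')-\bar y_t\|\to0$ as $t\to\infty$ and $\nu'\to\nu$ in $F$ jointly.
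\item[(b)] $\limsup_{T\to\infty}T^{-1}\sum_{t<T}\bar y_t(\Qal)\le\eps$.
\item[(c)] Along some sequence of multiples $T\to\infty$ of $p$, the vectors $\bar y_T$ converge to a point $\bar z\in\ri C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use a coupling in the tradition of Doeblin and Fortet~\cite{DF}. Call $\nu$ \emph{regular} if $Z<\infty$ almost surely from $\nu$. By Proposition~\ref{prop:geometry}(a), $\pi$-almost every point is regular. Couple runs from $\nu,\nu'\in F$ stage by stage, using common types and~\eqref{eq:couple}. Let $N_j$ and $Z$ refer to the run from $\nu$. If the first $j$ transcripts agree, the two current points are within $\theta^{N_j}\|\nu-\nu'\|$ of each other. The next transcripts then differ with conditional probability at most $L\theta^{N_j}\|\nu-\nu'\|$. For $\zeta>0$, sum this over those $j$ for which $\sum_{i\le j}\theta^{N_i}\le\zeta$. This gives
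\[
\Prob(\text{the transcripts ever differ})\le\Prob(Z>\zeta)+L\zeta\|\nu-\nu'\| .
\]
If the transcripts agree forever, so do all the matrices $H^{(t)}$. Therefore, at a regular point $\nu$,
\begin{equation}\label{eq:equi}
\sup_t\|y_t(\nu')-y_t(\nu)\|\to0\qquad\text{as }\nu'\to\nu\text{ in }F .
\end{equation}

Fix $\beta>0$ and a regular point of $C$. By~\eqref{eq:equi}, it has an open neighborhood $O$ in $F$ on which each $y_t$ varies by at most $\beta$. Start two chains from independent points $\nu,\nu'$ with law $\pi$. Give them common types, and otherwise run them independently. By Proposition~\ref{prop:geometry}(c), a single type leads into $O$ with positive probability from every good point of $C$. By the recurrence principle, the two chains almost surely lie in $O$ together after some stage. They have then run for the same number of rounds. The strong Markov property gives
\[
\limsup_{t\to\infty}\|y_t(\nu)-y_t(\nu')\|\le\beta
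\]
for almost every pair $(\nu,\nu')$. Let $\beta\to0$ along a sequence and integrate over $\nu'$. This shows that $\|y_t(\nu)-\bar y_t\|\to0$ for $\pi$-almost every $\nu$. Together with~\eqref{eq:equi}, this proves (a).

(b) By stationarity, the expected total alarm mass in the first $J$ stages is $J\int a\,d\pi$. Hence
\[
\sum_{t<2pJ}\bar y_t(\Qal)\le2p\eps J+\Exp|t_J-2pJ|=2p\eps J+o(J).
\]

(c) Choose a compact set $K$ of good points with $\pi(K)\ge3/4$. For $j<J$, Markov's inequality gives $\Prob(t_j\le4pJ)\ge1/2$. So the expected number of stages that start from a point of $K$ by time $4pJ$ is at least $J/4$. It follows that, along an infinite sequence of times $t$, the probability that a stage starts from $K$ at time $t$ is bounded away from zero. These times are multiples of $p$.

Take the sets $O_0,\dots,O_e$ from the proof of Proposition~\ref{prop:geometry}(d), and a value of $\tau$ that works for all of them in Proposition~\ref{prop:geometry}(b). Put $T=t+p\tau$. The stage that starts at time $t$ has type $(1,\tau)$ with a fixed positive probability. So $\mu_0H^{(T)}$ lies in each $O_i$ with probability bounded away from zero. Any subsequential weak limit of the laws of $\mu_0H^{(T)}$ is a measure on $C$ that charges every $O_i$. It is not carried by a hyperplane of $A$, so its mean lies in $\ri C$.
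\end{proof}

We next turn this forgetting into stability. A \emph{plan} of length $\ell$ is a randomly chosen program with a bounded number of samples and length at least $\ell$, stopped after $\ell$ rounds. The choice of the program does not depend on the starting point. For a plan run from $\nu$, define the continuous functions
\[
\Phi(\nu)=\Exp[\nu H^{(\ell)}],\qquad \varphi(\nu)=\frac1\ell\sum_{t<\ell}\Exp[(\nu H^{(t)})(\Qal)] .
\]

\begin{lemma}\label{lem:trap}
Let $\rho'>\eps$. There are a plan whose length $\ell$ is a multiple of $p$, a relatively open set $\Omega\subseteq\Delta(R)$ with $\Lambda(\Omega)>0$, and a number $\sigma>0$, such that for every $\nu\in\Omega$:
\begin{enumerate}
\item[(a)] $\varphi(\nu)<\rho'$;
\item[(b)] every $\nu'\in\Delta(R)$ with $\alpha(\nu')=\alpha(\nu)$ and $\|\nu'-\Phi(\nu)\|\le\sigma$ lies in $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $r>0$ such that $\eps+r<\rho'$ and
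\[
B=\{\nu\in A:\|\nu-\bar z\|\le2r\}\subseteq\ri C .
\]
Since $u\in C$, every point of $\ri C$ has support $R$ and is good.

Lemma~\ref{lem:forget}(a) may fail at some points of $B$. To avoid them, we begin with a \emph{smoothing stage}, of the type given by Proposition~\ref{prop:geometry}(d) with $\beta=r/8$. Let $X_\nu\in C$ be its outcome from $\nu\in B$. By Proposition~\ref{prop:geometry}(c), the conclusion of Lemma~\ref{lem:forget}(a) holds at Lebesgue-almost every point of $C$. So it holds at $X_\nu$ with probability at least $1-r/8$. We claim that
\begin{equation}\label{eq:uniform}
\limsup_{t\to\infty}\ \sup_{\nu\in B}\ \Exp\|y_t(X_\nu)-\bar y_t\|\le r/4 .
\end{equation}
By compactness, it suffices to consider times tending to infinity and starting points $\nu_i\to\nu$ in $B$. By weak continuity and Skorokhod's representation, we may assume that $X_{\nu_i}\to X_\nu$ almost surely. The norm in~\eqref{eq:uniform} then tends to zero with probability at least $1-r/8$, and it never exceeds $2$. This proves the claim.

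Let the plan consist of the smoothing stage followed by $T$ random stages, stopped $T$ rounds after the smoothing stage ends. Take $T$ large in the sequence of Lemma~\ref{lem:forget}(c). By~\eqref{eq:uniform} and Lemma~\ref{lem:forget}(b),
\begin{equation}\label{eq:strict}
\sup_{\nu\in B}\|\Phi(\nu)-\bar z\|<r/2,\qquad \sup_{\nu\in B}\varphi(\nu)<\rho' .
\end{equation}
To bound the number of samples, replace by $(1,1)$ any type of these $T$ stages that lies outside a large finite set. This changes $\Phi$ and $\varphi$ uniformly by as little as we wish, so~\eqref{eq:strict} still holds.

We must also control the directions that leave $C$. For $\nu$ in a neighborhood of $B$ in $F$, all words of the smoothing stage equal $w_R$ with probability at least some $\gamma>0$. Let $z\in C$ be a point nearest to $\nu$. For the matrices of the run from $\nu$, we have $\Exp[zH^{(\ell)}]\in C$. So by~\eqref{eq:contract},
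\[
\dist(\Phi(\nu),C)\le\Exp\|(\nu-z)H^{(\ell)}\|\le\bigl(1-\gamma(1-\theta)\bigr)\dist(\nu,C).
\]
Fix $\kappa$ with $1-\gamma(1-\theta)<\kappa<1$. For $0<\delta<r$, every point of the compact set
\[
K_\delta=\{\nu\in F:\|\nu-\bar z\|\le r,\ \dist(\nu,C)\le\delta\}
\]
is within $\delta$ of $B$. Fix $\delta$ so small that, on $K_\delta$,
\begin{equation}\label{eq:inward}
\|\Phi(\nu)-\bar z\|<r/2,\qquad \dist(\Phi(\nu),C)<\kappa\delta,\qquad \varphi(\nu)<\rho' .
\end{equation}
These strict inequalities persist on a neighborhood of $K_\delta$ in $\Delta(R)$. By compactness, for small $\delta'>0$ they hold on
\[
\Omega=\{\nu\in\Delta(R):\|\nu-\bar z\|<r,\ \dist(\nu,C)<\delta,\ \|\alpha(\nu)-\alpha_*\|<\delta'\}.
\]
Now (a) and (b) follow from~\eqref{eq:inward}, with $\sigma=\min\{r/2,(1-\kappa)\delta\}$. Finally, $\Omega$ contains $\bar z\in C=\supp\pi$, so $\Lambda(\Omega)>0$ by Proposition~\ref{prop:fiber}.
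\end{proof}

It remains to let a separated group run many copies of the plan side by side.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\rho'\in(\eps,\rho)$ and apply Lemma~\ref{lem:trap}. Decrease $\sigma$ so that $\rho'+\sigma<\rho$. Let $h_0$ bound the number of samples of the plan, and fix an integer $h\ge16h_0/\sigma$.

\emph{Motion after the cut.} The $m$ nodes of the group move in blocks of $\ell$ rounds. At the start of each block, order them uniformly at random and form $\lfloor m/h\rfloor$ teams of $h$ consecutive nodes. Each team runs an independent copy of the plan, as in Proposition~\ref{prop:realize}. Its first $h_0$ members are speakers or idle, and the others are listeners. Leftover nodes are idle. Complete the schedules with one clique on the current speakers of all teams, so that the group is connected in every round.

Suppose that a block starts with empirical distribution $\nu\in\Omega$, and let $\nu'$ be the empirical distribution at its end. Every node has a neighbor in every round, and no node meets the source. By induction, all states after $t$ rounds lie in $\Psi^t(R)$. After each multiple of $p$ rounds, every node is therefore in its original class. This includes the speakers, whatever they have heard. Thus $\nu'\in\Delta(R)$ and $\alpha(\nu')=\alpha(\nu)$ with probability one.

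Call the block \emph{typical} if $\|\nu'-\Phi(\nu)\|\le\sigma$ and the alarm fraction of the group during the block is at most $\varphi(\nu)+\sigma$. Imagine first that the $m$ states, in their chosen order, were i.i.d.\ with law $\nu$. For each team, record the final empirical distribution of its listeners and their alarm fraction. By Proposition~\ref{prop:realize}, these records are i.i.d.\ over the teams, with means $\Phi(\nu)$ and $\varphi(\nu)$. For large $m$, the nodes other than listeners form a fraction at most $h_0/h+h/m\le\sigma/8$ of the group. Including them changes either average by at most $\sigma/4$. By Hoeffding's inequality, the block would fail to be typical with probability at most $2(q+1)e^{-c_1m}$, where $c_1>0$ does not depend on $\nu$ or $m$.

An i.i.d.\ sample of size $m$ from an empirical distribution $\nu$ of $m$ states has empirical distribution exactly $\nu$ with probability at least $(m+1)^{-q}$~\cite[Theorem~11.1.4]{CT}. Conditioned on this event, it is a uniformly random ordering of the actual states. So, for some $c_2>0$ and all large $m$, the actual block fails to be typical with probability at most
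\[
2(q+1)(m+1)^qe^{-c_1m}\le e^{-2c_2m}.
\]
By Lemma~\ref{lem:trap}, a typical block ends in $\Omega$ and has alarm fraction less than $\rho'+\sigma$. Hence, from any start in $\Omega$, with probability at least $1-2e^{-c_2m}$ the first $\lceil e^{c_2m}\rceil$ blocks are all typical. On that event,
\begin{equation}\label{eq:final}
f_U(t_c,T)\le\rho'+\sigma+\ell/T<\rho\qquad\text{whenever}\quad\frac{\ell}{\rho-\rho'-\sigma}<T\le e^{c_2m}.
\end{equation}

\emph{Motion before the cut.} Draw $\mu$ from $\Lambda$ and then $m$ independent states from $\mu$. Since $\Omega$ is relatively open in $\Delta(R)$, the law of large numbers shows that, for large $m$, their empirical distribution lies in $\Omega$ with probability at least $\Lambda(\Omega)/2$. Fix such an $m$. Take a network far enough along the sequence of Proposition~\ref{prop:invariant}, let $t_c$ be its random time, and let $U$ be a uniformly random set of $m$ ordinary nodes. The empirical distribution of $U$ at time $t_c$ then lies in $\Omega$ with probability at least $\Lambda(\Omega)/3$. From time $t_c$ on, move $U$ as above and join all other ordinary nodes to the source.

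For large $m$, the bound~\eqref{eq:final} thus holds with probability at least $\Lambda(\Omega)/4$. The graph sequence, $t_c$ and $U$ were chosen independently of the nodes' coins, so some fixed choice of them does at least as well. This choice is an $m$-cut, and the theorem follows by taking $c$ small enough.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For anonymous synchronous nodes in networks that are connected in each round, one bit of memory suffices to detect separation with a false alarm rate that does not depend on the network size. The worst-case delay is exponential in the size of the separated group, and no finite-memory detector avoids this. A design that must be fast under unrestricted mobility has to use something that our model excludes, such as a bound on the network size or memory that grows with the network.

Two questions remain open. Our lower bound lets many nodes hear one speaker without hearing each other, so it does not settle the case in which the detector only has to work on bounded-degree graphs or on unit-disk graphs. Also, its constant $c$ comes from compactness arguments, so it does not say how fast the memory must grow for polynomial delay to become possible.

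\end{document}
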